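\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\br}{\bar r}

\begin{document}

\title{The Optimal Power+Rate Augmentation for Online EV Charging with Supply Ratio $\kappa$ Is $\Theta(\kappa^{1/4})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A charging station must meet the deadlines of electric vehicles (EVs) without knowing future arrivals or its future power limit. Suppose that the limit stays, over the whole horizon, between two known bounds with ratio $\kappa$. The published guarantee for the smoothed least-laxity-first (sLLF) algorithm raises the power limit and the peak charging rates by a factor $1+\epsilon$, where $\epsilon$ can approach $\kappa$. We determine how far this can be improved. For sLLF, the exact requirement is $\epsilon=\sqrt{\kappa}$. For the best online algorithm, it is $\Theta(\kappa^{1/4})$ as $\kappa\to\infty$. More generally, if peak rates are multiplied by $\gamma$, every online algorithm must multiply the power limit by $\Omega(\sqrt{\kappa}/\gamma)$. For every $\gamma\ge 64$, we give an algorithm for which the factor $O(\sqrt{\kappa}/\gamma+\log^5(2\kappa))$ is enough.
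\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{harging} stations often share a grid connection with other loads or draw on local renewable generation. The power left for electric vehicles (EVs) then changes over time and is hard to predict. An operator can make up for the missing forecast with a larger supply, faster chargers, or both. This paper asks how much of each is needed.

Some increase is unavoidable. When all loads share one time window, a laxity-based rule handles an unknown supply optimally~\cite{Nayyar}. With different windows, no online algorithm serves every instance that can be served offline~\cite{Dertouzos,Subramanian}. The resource augmentation framework~\cite{KP,Phillips} measures this gap. With a constant number $m$ of identical processors, earliest-deadline-first (EDF) and least-laxity-first meet all deadlines at speed $2-1/m$~\cite{Phillips}, and better constants were given in~\cite{LamTo,Anand}. Extra processors in place of extra speed are studied in~\cite{CMS,Im}.

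Chen, Kurniawan, Nakahira, Chen, and Low~\cite{sLLF} brought the framework to time-varying power limits. They proposed the smoothed least-laxity-first (sLLF) algorithm and bounded the factor $1+\epsilon$ by which power and peak rates must both be raised for it to succeed~\cite[Thm.~2]{sLLF}. Their $\epsilon$ grows linearly with the ratio $\kappa$ between the largest and smallest power limits. We know of no better published bound in terms of $\kappa$, and of no published lower bound that grows with $\kappa$.

We show that \textbf{the smallest $\epsilon$ achievable by an online algorithm is $\Theta(\kappa^{1/4})$}, when the range of the power limit is known and $\kappa$ is measured over the whole horizon. This is one point of a trade-off between power and rate, which we determine up to a constant factor and an additive polylogarithmic term whenever rates are raised at least $64$-fold. We also find the exact requirement of sLLF, namely $\epsilon=\sqrt{\kappa}$. Thus a sharper analysis lowers the exponent from $1$ to $1/2$, a different algorithm lowers it to $1/4$, and nothing lowers it further.

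Our algorithm separates EVs by the fraction of their stay that they must spend charging. The closest earlier idea is the separation of jobs by relative laxity in~\cite{Im}. Enlarging a set of times by the windows that overlap it heavily, as we do in the analysis, is related to the load arguments of~\cite{CMS,CMS2}. Our upper bound for sLLF adapts the busy-interval arguments of~\cite{Phillips,Baker}.

Section~\ref{S:model} gives the model and the algorithm. Section~\ref{S:analysis} states the bounds, and Section~\ref{S:comparison} compares them. The proofs are in the Appendix.

\section{Model and Algorithm}
\label{S:model}

\subsection{System Model}

We use the model of~\cite{sLLF}. Time consists of finitely many unit slots $t=0,1,\dots$, and there are finitely many EVs. EV $i$ has an integer arrival time $a_i$, an integer departure time $d_i$, a demand $e_i>0$, and a peak rate $\br_i$. Its \emph{sojourn} is $W_i=[a_i,d_i)$. A schedule gives it the rate $r_i(t)$ in slot $t\in W_i$, and nothing outside $W_i$, subject to
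\begin{align}
0\le r_i(t)&\le \br_i, \label{eq:rate}\\
\textstyle\sum_i r_i(t)&\le P(t), \label{eq:power}\\
\textstyle\sum_t r_i(t)&= e_i. \label{eq:demand}
\end{align}
The power limit lies in a known range $[P_{\min},P_{\max}]$ with $P_{\min}>0$. The \emph{supply ratio} is $\kappa=P_{\max}/P_{\min}$. We choose the unit of energy so that
\begin{equation}
1\le P(t)\le\kappa\quad\text{for all }t. \label{eq:range}
\end{equation}

\begin{definition}[feasible instance]
An instance is \emph{offline feasible} if some schedule satisfies \eqref{eq:rate}--\eqref{eq:demand}.
\end{definition}

\begin{definition}[density]
The \emph{charging time} of EV $i$ is $p_i=e_i/\br_i$, and its \emph{density} is $p_i/|W_i|$.
\end{definition}

In an offline feasible instance, every density is at most $1$.

\subsection{Online Scheduling}

An \emph{online algorithm} chooses the rates of slot $t$ from $P(0),\dots,P(t)$ and the data of the EVs with $a_i\le t$. It works with the peak rates $\gamma\br_i$ and the power limit $\alpha P(t)$, where $\gamma\ge1$ is the \emph{rate factor} and $\alpha\ge1$ is the \emph{power factor}. We write $e_i(t)$ for the demand that remains at the start of slot $t$. The most that EV $i$ can take in this slot is
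\[
c_i(t)=\min\{\gamma\br_i,\ e_i(t)\}.
\]

EDF orders the EVs by departure time, with ties broken by index. It gives each present EV in turn $c_i(t)$, or all remaining power if that is less.

The sLLF algorithm~\cite{sLLF} uses the \emph{laxity} $\ell_i(t)=d_i-t-e_i(t)/(\gamma\br_i)$, which never increases during a sojourn. It sets
\begin{equation}
r_i(t)=\big[\gamma\br_i\,(L(t)-\ell_i(t)+1)\big]_0^{c_i(t)}, \label{eq:sllf}
\end{equation}
where $[x]_0^c$ is the point of $[0,c]$ nearest to $x$. We take $L(t)=\infty$ if all present EVs can be given $c_i(t)$. Otherwise $L(t)$ is chosen so that the rates sum to $\alpha P(t)$.

\subsection{Density-Partitioned Charging Algorithm}

Fix $\gamma\ge64$. Let $K=\lceil\log_2\kappa\rceil+1$ and $\beta_h=2^{-h}$. For $0\le h<K$, \emph{class} $h$ consists of the EVs with density in $(\beta_h/2,\beta_h]$. Class $K$ consists of those with density at most $\beta_K$. A class $h<K$ is \emph{dense} if $\gamma\beta_h\ge2^{19}K^4$. Every class has its own share of the power.

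\subsubsection{Classes that are not dense}
Such a class is charged by EDF with the power limit $\alpha_hP(t)$, where
\begin{equation}
\alpha_h=4+4\,(4\kappa\beta_h/\gamma)^{1/(k_h+1)}. \label{eq:share}
\end{equation}
Here $k_K=0$. For $h<K$, we set $k_h=1$ if $\gamma\beta_h<1024$ and $k_h=2$ otherwise.

\subsubsection{Dense classes}
A dense EV has enough spare rate to try many guesses about the supply at once. Write $\beta=\beta_h$ and $\eta=\beta/256$. The \emph{scale} $s_i$ of EV $i$ is the integer power of two with $s_i\le p_i<2s_i$. Put $\delta_i=s_i/(4K)$. Split the class into $2K+6$ \emph{groups} according to $\log_2s_i$ modulo $2K+6$. Each group runs one \emph{lane} for each triple
\begin{gather*}
\lambda\in\{2^0,2^1,\dots,2^{K-1}\},\qquad \nu\in\{2^0,2^1,\dots,2^{3K+2}\},\\
o\in\{0,1,\dots,K-1\}.
\end{gather*}

A lane is simulated in continuous time, with $P$ constant on each slot. It holds its own copy of the full demand of each EV in the group. Let $\omega(t)=\min\{P(t),\lambda\}$ and $b_i=a_i+o\delta_i$. EV $i$ is \emph{eligible} at time $t\in[b_i+\delta_i,d_i)$ if
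\begin{equation}
\int_{b_i}^t\omega\le\nu\delta_i
\quad\text{and}\quad
\big|\{P>\lambda\}\cap[b_i,t]\big|\le\eta\delta_i. \label{eq:eligible}
\end{equation}
The lane has the power $81\,\omega(t)$. It gives this power greedily to the unfinished copies of eligible EVs, in increasing order of scale, then departure time, then index. The copy of EV $i$ receives a rate of at most $\gamma'\br_i$, where $\gamma'=256K/\eta$.

Algorithm~\ref{alg:dpc} combines the two rules.

\begin{algorithm}
\caption{density-partitioned charging (DPC)}
\label{alg:dpc}
\begin{algorithmic}
\FOR{each slot $t$}
\STATE observe $P(t)$ and classify the new EVs
\STATE charge each non-dense class by EDF with share \eqref{eq:share}
\STATE simulate all lanes over $[t,t+1)$
\STATE give each EV of a dense class the energy that its copies received in this slot, up to $e_i(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
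\label{S:analysis}

\subsection{Resource Augmentation Framework}

\begin{definition}[$(\alpha,\gamma)$-feasibility]
Given $\kappa$, an online algorithm is \emph{$(\alpha,\gamma)$-feasible} if, within the power factor $\alpha$ and the rate factor $\gamma$, it meets all demands of every offline feasible instance satisfying \eqref{eq:range}.
\end{definition}

The case $\alpha=\gamma=1+\epsilon$ is the \emph{$\epsilon$-power+rate feasibility} of~\cite{sLLF}. The value given there for sLLF is
\begin{equation}
\epsilon=\max_i\Big(\max_{\tau,\tau'\in[a_i,d_i]}\frac{P(\tau)}{P(\tau')}-\max_{\tau\in[a_i,d_i]}\frac{\br_i}{P(\tau)}\Big). \label{eq:old}
\end{equation}
Its supremum over the instances satisfying \eqref{eq:range} is $\kappa$.

\subsection{Arbitrary Online Algorithms}

Our lower bound presents many streams of EVs at very different time scales. Short peaks of supply suffice to charge all of them offline. The peaks may stop, however, and the length of the pause decides which stream should have been charged between the earlier peaks. An online algorithm has to prepare for all streams at once (see Appendix~\ref{A:lower}).

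\begin{theorem}
\label{thm:lower}
If $\kappa\ge1280\,\lceil\alpha\rceil^2\lceil\gamma\rceil^2$, then no online algorithm is $(\alpha,\gamma)$-feasible. This holds even if all EVs have peak rate $1$ and the same density. In particular, $(\alpha,\gamma)$-feasibility requires $\alpha\gamma>\sqrt{\kappa}/144$.
\end{theorem}

DPC nearly attains this bound (see Appendix~\ref{A:upper}).

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that, for all $\kappa\ge1$ and $\gamma\ge64$, DPC is $(\alpha,\gamma)$-feasible with
\[
\alpha=C\Big(\frac{\sqrt{\kappa}}{\gamma}+\log^5(2\kappa)\Big).
\]
\end{theorem}

Setting $\alpha=\gamma=1+\epsilon$ in Theorem~\ref{thm:lower} gives $\epsilon>\kappa^{1/4}/6-2$. Setting $\gamma=\max\{64,\kappa^{1/4}\}$ in Theorem~\ref{thm:upper} makes both factors $O(\kappa^{1/4})$. Since an algorithm may leave resources unused, we obtain the following.

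\begin{corollary}
\label{cor:main}
As $\kappa\to\infty$, the infimum of the values $\epsilon$ for which some online algorithm is $\epsilon$-power+rate feasible is $\Theta(\kappa^{1/4})$. For $64\le\gamma\le\sqrt{\kappa}/\log^5(2\kappa)$, the optimal power factor is $\Theta(\sqrt{\kappa}/\gamma)$.
\end{corollary}

\subsection{The sLLF Algorithm}

For sLLF, the whole trade-off has a closed form (see Appendix~\ref{A:sllf}).

\begin{theorem}
\label{thm:sllf}
For all $\kappa,\alpha,\gamma\ge1$, sLLF is $(\alpha,\gamma)$-feasible if and only if
\[
(\alpha-1)(\gamma-1)\ge\kappa.
\]
In particular, it is $\epsilon$-power+rate feasible if and only if $\epsilon\ge\sqrt{\kappa}$.
\end{theorem}

\section{Performance Comparison}
\label{S:comparison}

\begin{table}[htbp]
\centering
\caption{Worst-case augmentation for supply ratio $\kappa$}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & power+rate $\epsilon$ & $\alpha$ at rate factor $\gamma\ge64$\\
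\midrule
sLLF, bound of~\cite{sLLF} & $\kappa$ & --\\
sLLF, exact & $\sqrt{\kappa}$ & $1+\kappa/(\gamma-1)$\\
DPC & $O(\kappa^{1/4})$ & $O(\sqrt{\kappa}/\gamma+\log^5(2\kappa))$\\
any online algorithm & $\Omega(\kappa^{1/4})$ & $\Omega(\sqrt{\kappa}/\gamma)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} collects the results. For a constant supply, the worst-case value $\epsilon=1$ of \eqref{eq:old} is exactly what sLLF needs. For every $\kappa>1$ the worst-case value can be reduced. For example, a supply that varies fourfold calls for $\epsilon=2$ rather than $4$. For large $\kappa$, sLLF itself is far from optimal. At $\gamma=\sqrt{\kappa}$ it needs a power factor of order $\sqrt{\kappa}$, while a polylogarithmic factor suffices for DPC.

Two qualifications apply. First, \eqref{eq:old} measures the variation of the supply within one sojourn, and can be much smaller than $\kappa$ on a given instance. Our lower bounds remain valid if $\kappa$ is measured within sojourns, but our upper bounds use \eqref{eq:range} over the whole horizon. Second, the constants in DPC are large, so its advantage over sLLF is asymptotic.

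\section{Conclusion}

When the power limit stays in a known range with ratio $\kappa$, sLLF needs the power+rate augmentation $\sqrt{\kappa}$, and the best online algorithm needs $\Theta(\kappa^{1/4})$. We have not determined the leading constant, or the exact order of the optimal power factor once the rate factor exceeds $\sqrt{\kappa}/\log^5(2\kappa)$.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{A:lower}

Let
\[
A=\lceil\alpha\rceil,\quad B=4\lceil\gamma\rceil,\quad G=8AB,\quad n=5A.
\]
The hypothesis says that $\kappa\ge2BnG$. Put $z_c=(2B)^c$ and $T=z_n$. Call slot $t$ a \emph{peak slot} if $B$ divides $t$.

The \emph{base instance} has $P(t)=\kappa$ in peak slots and $P(t)=G$ in all other slots. It has $n$ streams. In stream $c\in\{1,\dots,n\}$, a \emph{batch} of $G$ EVs arrives at each of the times $0,z_c,2z_c,\dots,T-z_c$. Each of these EVs has peak rate $1$, demand $z_c$, and a sojourn of length $2Bz_c=z_{c+1}$.

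At most $2B$ batches of each stream are present at once. The power $\kappa$ therefore suffices to charge all present EVs at their peak rates. A sojourn in stream $c$ contains $2z_c$ peak slots, so the base instance is offline feasible.

For the batch of stream $c$ that arrives at time $a$, define a \emph{variant} of the base instance. It agrees with the base instance before time $\tau=a+z_c$. From time $\tau$ on, no EV arrives, and $P(t)=1$ with one exception: peak slots outside
\[
Q=[a+2z_c,\ a+2Bz_c)
\]
keep the power $\kappa$.

\begin{lemma}
\label{lem:variant}
Every variant is offline feasible.
\end{lemma}

\begin{proof}
Charge each batch of stream $c$ at its peak rate during its first $z_c$ slots. These periods are disjoint and end by time $\tau$, and the power limit is at least $G$ before $\tau$.

Charge the other streams only in the peak slots that keep the power $\kappa$. An EV of a stream $c'<c$ arrives before $\tau$ and stays for at most $z_c$ slots. It leaves before $Q$ begins, so it keeps all of its $2z_{c'}$ peak slots. An EV of a stream $c'>c$ loses at most $2z_c\le z_{c'}$ of its $2z_{c'}$ peak slots. In both cases enough slots remain.
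\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an online algorithm is $(\alpha,\gamma)$-feasible. Fix a batch of stream $c$ with arrival time $a$, and run the algorithm on its variant. By Lemma~\ref{lem:variant}, the batch receives its total demand $Gz_c$.

Its sojourn contains $2z_c/B$ peak slots with power $\kappa$. In these it receives at most $\gamma G\cdot2z_c/B\le Gz_c/2$. In the slots with power $1$ it receives at most $\alpha\cdot2Bz_c\le Gz_c/4$. Hence it receives at least $Gz_c/4$ in the non-peak slots of $[a,\tau)$.

Before $\tau$, the algorithm cannot tell the variant from the base instance. So the same conclusion holds in the base instance, for all batches together. Stream $c$ has $T/z_c$ batches, and therefore receives at least $GT/4$ in the non-peak slots of $[0,T)$. The algorithm has at most $\alpha GT$ available in these slots. This gives $n\le4\alpha$, which contradicts $n=5\lceil\alpha\rceil$.

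The last assertion follows from $\lceil\alpha\rceil\lceil\gamma\rceil\le4\alpha\gamma$ and $\sqrt{1280}<36$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{A:upper}

We identify slot $t$ with the interval $[t,t+1)$. For a set $S$ of times, $|S|$ is its length, $P(S)=\int_SP$, and $\omega(S)=\int_S\omega$. Fix a feasible offline schedule, with rates constant on each slot. It remains feasible when EVs are deleted.

We use a standard covering fact. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Any inclusion-minimal subfamily with the same union has this property.

Let $F$ be a finite union of intervals. Call EV $i$ \emph{$F$-heavy} if $|W_i\cap F|>p_i/2$, and \emph{$F$-light} otherwise.

\begin{lemma}
\label{lem:cover}
The offline schedule delivers at least half the demand of each $F$-light EV outside $F$. Moreover, suppose that all densities exceed $\beta/2$, where $0<\beta\le1$, and let $U$ be a union of sojourns of $F$-heavy EVs. Then $|U\cup F|\le8|F|/\beta$.
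\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:rate}. An $F$-heavy EV has $|W_i|<2p_i/\beta<4|W_i\cap F|/\beta$. The covering fact gives $|U|\le8|U\cap F|/\beta$. Adding $|F\setminus U|$ proves the second claim.
\end{proof}

\begin{lemma}
\label{lem:edf}
Let $0<\beta\le1$, and let $k\ge0$ be an integer. Consider an offline feasible instance in which all densities are at most $\beta$. If $k\ge1$, assume also that they exceed $\beta/2$. Then EDF meets all demands if
\[
\gamma\ge4\beta\Big(\frac{16}{\beta}\Big)^k
\quad\text{and}\quad
\alpha\ge4+4\Big(\frac{4\kappa\beta}{\gamma}\Big)^{1/(k+1)}.
\]
\end{lemma}

\begin{proof}
Suppose that EV $j$ leaves unfinished. Delete all EVs that follow $j$ in the EDF order. This does not change the rates of the others, which all depart by $d_j$. Call a slot \emph{full} if EDF now uses all of $\alpha P(t)$ in it, and \emph{free} otherwise. Put $\phi=\beta/\gamma$.

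In a free slot every present EV receives $c_i(t)$. Hence, if $a_i\le t\le d_i$ and $e_i(t)>0$, then
\begin{equation}
\#\{\text{free slots in }[a_i,t)\}<p_i/\gamma\le\phi|W_i|. \label{eq:free}
\end{equation}

\emph{Step 1: intervals with few free slots.}
Let $t_0=a_j$ and $I_n=[t_n,d_j)$. Let $t_{n+1}$ be the minimum of $t_n$ and the arrival times of the EVs that EDF charges during $I_n$. All these EVs have their sojourns in $I_{n+1}$.

By \eqref{eq:free}, $I_0$ has at most $\phi|I_0|$ free slots. If $t_{n+1}<t_n$, then some EV arriving at $t_{n+1}$ is present and unfinished at $t_n$. So $I_{n+1}\setminus I_n$ has at most $\phi|I_{n+1}|$ free slots.

The lengths $|I_n|$ are bounded, so some index $N$ maximizes $2^{-n}|I_n|$. Put $\Lambda=|I_N|$. Then $|I_n|\le2^{n-N}\Lambda$ for all $n$. The number $f_n$ of free slots in $I_n$ therefore satisfies
\begin{equation}
f_n\le\phi\sum_{l\le n}|I_l|\le2^{n-N+1}\phi\Lambda. \label{eq:fn}
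\end{equation}

\emph{Step 2: the full slots carry little supply.}
Let $v_n$ be the sum of $P(t)$ over the full slots of $I_n$. In these slots EDF delivers $\alpha v_n$ to EVs that the offline schedule charges completely within $I_{n+1}$. Thus
\[
\alpha v_n\le P(I_{n+1})\le v_{n+1}+\kappa f_{n+1}.
\]
The sequence $v_n$ is bounded and $\alpha\ge4$. Iterating and using \eqref{eq:fn}, we get
\begin{equation}
v_n\le\kappa\sum_{l\ge1}\alpha^{-l}f_{n+l}\le2^{n-N+3}\,\frac{\kappa\phi\Lambda}{\alpha}. \label{eq:vn}
\end{equation}

\emph{Step 3: far from the free slots there is even less supply.}
Let $F_0$ be the set of free slots in $I_{N+k}$. For $0\le q<k$, let $F_{q+1}$ be the union of $F_q$ and the sojourns of all $F_q$-heavy EVs. Lemma~\ref{lem:cover}, \eqref{eq:fn}, and the assumption on $\gamma$ give
\[
|F_k|\le(8/\beta)^k\,2^{k+1}\phi\Lambda\le\Lambda/2.
\]
Let $S_q=I_{N+k-q}\setminus F_q$. Then $P(S_0)=v_{N+k}$, and $P(S_k)\ge\Lambda/2$ because $P\ge1$.

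Every slot of $S_{q+1}$ is full. An EV that EDF charges in such a slot has its sojourn in $I_{N+k-q}$. It is also $F_q$-light, since its sojourn is not contained in $F_{q+1}$. The offline schedule thus delivers at least half of its demand in $S_q$. It follows that $\alpha P(S_{q+1})\le2P(S_q)$. With \eqref{eq:vn}, this yields
\[
\frac{\Lambda}{2}\le\Big(\frac2\alpha\Big)^kv_{N+k}\le2\Big(\frac4\alpha\Big)^{k+1}\kappa\phi\Lambda.
\]
So $(\alpha/4)^{k+1}\le4\kappa\beta/\gamma$, contrary to the assumption on $\alpha$.
\end{proof}

\begin{lemma}
\label{lem:lane}
For every EV $j$ of a dense class, some lane finishes the copy of $j$ by time $d_j$.
\end{lemma}

\begin{proof}
Write $s=s_j$ and $\delta=\delta_j$. We use that $\kappa$ and $1/\beta$ are both at most $2^{K-1}$, and that $s_i\le|W_i|<4s_i/\beta$ for every EV of the class.

\emph{Step 1: the choice of the lane.}
For $0\le o\le K$, let $J_o=[a_j+o\delta,d_j)$. Its length is at least $3|W_j|/4$. Let $\lambda_o\ge1$ be the least power of two with
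\[
|\{P>\lambda_o\}\cap J_o|\le\eta\delta,
\]
and let $V_o=\int_{J_o}\min\{P,\lambda_o\}$. Then $\lambda_{o+1}\le\lambda_o\le2^{K-1}$. Since $V_0\le2^{K-1}|W_j|$ and $V_K\ge3|W_j|/4$, some $o<K$ has $V_{o+1}\ge V_o/2$.

Fix this $o$, and put $\lambda=\lambda_o$. Let $\nu$ be the least power of two with $\nu\delta\ge V_o$. We have $1<V_o/\delta<16K\kappa/\beta\le2^{3K+2}$, so the group of $j$ has a lane $(\lambda,\nu,o)$. The rest of the proof concerns this lane.

Put $J=J_{o+1}$ and $V=\nu\delta$, so that $V_o\le V<2V_o$. By \eqref{eq:eligible}, EV $j$ is eligible throughout $J$. Furthermore,
\begin{equation}
V/4\le\omega(J)\le V,\qquad V\ge s/2,\qquad V\ge\lambda\eta\delta/2. \label{eq:V}
\end{equation}
The first bound uses $\omega(J)\ge V_{o+1}$. For $\lambda\ge2$, the last bound holds because $P>\lambda/2$ on a subset of $J_o$ of length more than $\eta\delta$. For $\lambda=1$, it follows from $V\ge s/2$.

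Suppose that the copy of $j$ is not finished by $d_j$.

\emph{Step 2: three small sets of times.}
Let $E_1$ be the set of times in $J$ at which $j$ and the EVs that precede it do not take all the power of the lane. On $E_1$ the copy of $j$ receives the rate $\gamma'\br_j$. Hence $|E_1|<p_j/\gamma'<8K\delta/\gamma'=\eta\delta/32$. By \eqref{eq:V},
\[
\omega(E_1)\le\lambda|E_1|\le V/16.
\]

An EV of the group with a smaller scale than $j$ has a sojourn shorter than $w=2^{-2K-6}\cdot4s/\beta$. Let $E_2$ be the set of times in $J$ within distance $w$ of an endpoint of $J$. Then
\[
\omega(E_2)\le2\kappa w\le s/32\le V/16.
\]
Call an EV of the group \emph{small} if its scale is less than $s$ and its sojourn lies in $J$. Every EV of the group with scale less than $s$ that is present at a time of $J\setminus E_2$ is small.

Let $F=\{P>\lambda\}\cap J$, so that $|F|\le\eta\delta$. Let $U$ be the union of the sojourns of the small $F$-heavy EVs. Lemma~\ref{lem:cover} gives $|U|\le8\eta\delta/\beta=\delta/32$. Let $E_3$ be the set of times at which one of these EVs is eligible.

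For each such EV $i$ that is ever eligible, let $t_i$ be the supremum of its eligible times. The interval $[b_i,t_i]$ has length at least $\delta_i$, so \eqref{eq:eligible} gives $\omega([b_i,t_i])\le\nu(t_i-b_i)$. These intervals cover $E_3$ and lie in the closure of $U$. By the covering fact,
\[
\omega(E_3)\le2\nu|U|\le V/16.
\]

Let $S=J\setminus(E_1\cup E_2\cup E_3)$. By \eqref{eq:V}, $\omega(S)\ge V/16$. During $S$ the lane therefore delivers at least $81V/16>5V$. All of this energy goes to copies of EVs of two kinds:
\begin{enumerate}
\item[(a)] small $F$-light EVs;
\item[(b)] EVs of scale $s$ that depart by $d_j$ and are eligible at some time in $J$.
\end{enumerate}

\emph{Step 3: these EVs demand at most $5V$.}
Offline, the EVs of kind (a) receive at least half their demand in $J\setminus F$, where $P=\omega$. Their total demand is at most $2\omega(J)\le2V$.

Every EV $i$ of kind (b) has $\delta_i=\delta$. Choose one with the least $b_i$, denote this value by $b$, and let $t\in J$ be a time at which that EV is eligible. The interval $I=[b,d_j)$ lies in $[b,t]\cup J$. By \eqref{eq:eligible},
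\[
\omega(I)\le2V,\qquad|\{P>\lambda\}\cap I|\le2\eta\delta\le\delta.
\]
Let $I'=I\setminus\{P>\lambda\}$. For every EV $i$ of kind (b), the set $W_i\setminus I$ lies in $[a_i,b_i)$. Hence
\[
|W_i\setminus I'|\le(K-1)\delta+\delta=s/4\le p_i/4.
\]
Offline, these EVs receive at least three quarters of their demand in $I'$, and $P(I')=\omega(I')\le2V$. Their total demand is less than $3V$.

The two kinds together demand less than $5V$, which contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $k=0,1,2$, the condition on $\gamma$ in Lemma~\ref{lem:edf} reads $\gamma\ge4\beta$, $\gamma\ge64$, and $\gamma\beta\ge1024$, respectively. So the lemma applies to each non-dense class with $k=k_h$. Lemma~\ref{lem:lane} covers the dense classes. Thus all demands are met.

A group has $K^2(3K+3)\le6K^3$ lanes. An EV $i$ of a dense class $h$ therefore receives at most
\[
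6K^3\gamma'\br_i=6\cdot2^{16}K^4\br_i/\beta_h\le\gamma\br_i
\]
in a slot. So the rate limits are respected.

It remains to add up the shares of power. Put $x=\sqrt{\kappa}/\gamma$. Class $K$ has $\alpha_K\le5$. The second terms in \eqref{eq:share} form a geometric sequence over the classes with a given $k_h$. The classes with $k_h=1$ have $\beta_h<1024/\gamma$, and so use $O(K+x)$ in total. Those with $k_h=2$ have $\beta_h<2^{19}K^4/\gamma$, and so use
\[
O\big(K+(x^2K^4)^{1/3}\big)=O(x+K^4).
\]
Finally, there are at most $K$ dense classes. Each has $O(K^4)$ lanes, and a lane uses at most $81P(t)$. The total power factor is $O(x+K^5)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sllf}}
\label{A:sllf}

\begin{proof}[Proof of sufficiency]
Let $(\alpha-1)(\gamma-1)\ge\kappa$, and suppose that sLLF leaves EV $j$ unfinished on an offline feasible instance. Put $D=d_j$, $y_i(t)=t+\ell_i(t)$, and $Y(t)=t+1+L(t)$. By \eqref{eq:sllf}, for $t\in W_i$,
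\[
y_i(t+1)-y_i(t)=\frac{r_i(t)}{\gamma\br_i}=\big[Y(t)-y_i(t)\big]_0^{\min\{1,\,d_i-y_i(t)\}}.
\]
Define $q_i(t)=(\min\{d_i,D\}-y_i(t))^+$. At arrival,
\begin{equation}
\gamma q_i(a_i)=\big(p_i-\gamma(d_i-D)^+\big)^+\le\big(p_i-(d_i-D)^+\big)^+. \label{eq:q}
\end{equation}

Call slot $t$ \emph{full} if $Y(t)<D$, and \emph{free} otherwise. In a full slot, sLLF uses all of $\alpha P(t)$, and $\gamma\br_iq_i$ decreases by exactly $r_i(t)$ for each present EV. In a free slot, $q_i$ decreases by $\min\{1,q_i\}$ for each present EV.

Let $f(u,v)$ be the number of free slots in $[u,v)$. Since $q_j(D)>0$, we have $\gamma f(a_j,D)<p_j\le D-a_j$. Let $u\ge0$ be the least integer with
\begin{equation}
\gamma f(u,D)<D-u, \label{eq:u}
\end{equation}
and put $I=[u,D)$. If $a_i<u$, the minimality of $u$ gives $\gamma f(a_i,u)>u-a_i$. Together with \eqref{eq:q}, this shows that every EV whose sojourn meets $I$ satisfies
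\[
\gamma\br_i\,q_i(\max\{a_i,u\})\le\br_i\big(p_i-|W_i\setminus I|\big)^+.
\]
The left side bounds the energy that sLLF gives EV $i$ in the full slots of $I$. The right side is at most the energy that a feasible offline schedule gives it in $I$.

Let $v$ be the sum of $P(t)$ over the full slots of $I$, and let $f=f(u,D)$. Summing over the EVs gives $\alpha v\le v+\kappa f$. By \eqref{eq:u} and $P\ge1$, we have $v\ge|I|-f>(\gamma-1)f$. Since $\alpha>1$,
\[
\kappa f\ge(\alpha-1)v>(\alpha-1)(\gamma-1)f\ge\kappa f,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of necessity]
Let $(\alpha-1)(\gamma-1)<\kappa$. Then there are positive integers $X$ and $H$ with
\[
(\alpha-1)X<\kappa H\quad\text{and}\quad(\gamma-1)H<X.
\]
Put $\Pi=X+H$ and $\theta=1-\gamma H/\Pi>0$. Choose $\rho\in(0,1)$ so small that $E=X+\kappa H-\rho\Pi$ exceeds $\alpha X$.

A \emph{period} consists of $X$ slots with $P=1$, followed by $H$ slots with $P=\kappa$. Each period has one \emph{short} EV. Its sojourn is the period, its demand is $E$, and its peak rate is $\max\{\alpha,\kappa\}$.

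The instance consists of $M=\lceil2\alpha/(\gamma\rho)\rceil$ consecutive \emph{phases}, followed by a final interval of $2(\Pi+1)$ slots with $P=1$. Each phase is a whole number of periods. Choose the phase lengths from the last to the first, so that a phase followed by $R$ slots has length $n\ge\gamma R/\theta$. At the start of a phase of length $n$, one \emph{long} EV arrives with peak rate $\rho$ and demand $\rho n$. All long EVs depart at the end of the final interval.

The instance is offline feasible. Charge each long EV at rate $\rho$ during its own phase, and each short EV at rate $P(t)-\rho$.

Now run sLLF, and consider a slot of a period among its first $X$ slots. The short EV has laxity at most $\Pi$ and can take at least $\alpha$. If a long EV with laxity at least $\Pi+1$ had a positive rate, then \eqref{eq:sllf} would give $L(t)>\Pi$. The short EV would then take at least $\alpha$, and the power limit would be exceeded. So a long EV receives at most $\gamma\rho H=(1-\theta)\rho\Pi$ in any period throughout which its laxity is at least $\Pi+1$.

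Suppose that a long EV had laxity at least $\Pi+1$ at the end of its own phase. Laxity never increases, so the last bound would apply to every period of that phase. Its remaining demand would be at least $\theta\rho n$, and its laxity at most $R-\theta n/\gamma\le0$. This is a contradiction.

Hence all $M$ long EVs enter the final interval with laxity below $\Pi+1$. Each of them still needs more than $\gamma\rho(\Pi+1)$. Together they need more than $2\alpha(\Pi+1)$, which is all the energy available in that interval. So sLLF fails.
\end{proof}

\end{document}
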